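# A Sharp Threshold for Eventual Regularity in the Unforced Navier–Stokes Equation with Delayed Convection on the Three-Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unforced Navier–Stokes equation with a constant delay in the convecting velocity is studied on the three-dimensional torus, for arbitrary positive viscosity and delay. Histories are taken in $C([-r,0],H^s)\cap L^2(-r,0;H^{s+1})$. If $s\ge 1/2$, then the solution eventually belongs to any given Sobolev space and decays exponentially there, uniformly over bounded sets of histories. If $0\le s<1/2$, then a Baire-generic history has a unique weak solution, which satisfies the global and local energy equalities but is essentially unbounded in every open subset of space-time, for all positive times. Thus the delay destroys both the eventual regularity and the partial regularity known for the classical equation. The singular solutions are obtained by using the history as a control for an arbitrarily long chain of Oseen equations.

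**Mathematics Subject Classification.** 35Q30, 35B65, 35B40, 93B05.

**Keywords.** Delayed Navier–Stokes equation, Eventual regularity, Generic singularities, Bilinear control, Oseen equation.

## 1. Introduction

Evaluating the convecting velocity at an earlier time turns the Navier–Stokes equation into a sequence of linear problems and preserves the energy law. Smooth data then have global smooth solutions even in three dimensions. For this reason the delay is regarded as a regularizing or stabilizing device, for instance by Peralta and Simon [16], who developed an optimal control theory for the two-dimensional equation with histories in the energy class. This paper determines for which Sobolev classes of histories that view is correct for the unforced equation in three dimensions.

Let $\Omega=\mathbb R^3/(2\pi\mathbb Z)^3$, $\nu>0$, $r>0$ and $u^r(t):=u(t-r)$. We consider

$$
\begin{cases}
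\partial_tu-\nu\Delta u+\operatorname{div}(u^r\otimes u)+\nabla p=0,\quad \operatorname{div}u=0&\text{in }(0,\infty)\times\Omega,\\
u=z&\text{in }[-r,0]\times\Omega .
\end{cases}\tag{1.1}
$$

Denote by $V^s$ the space of solenoidal fields in $H^s(\Omega)^3$ with zero mean. The history $z$ is taken in

$$Z^s:=C([-r,0],V^s)\cap L^2(-r,0;V^{s+1}),\qquad s\ge0,$$

so that $Z^0$ is the energy class.

Varnhorn [19] constructed global strong solutions for regular histories. Guzzo and Planas [10] studied weak and strong solutions with a variable delay. Bessaih, Garrido-Atienza and Schmalfuß [5] proved global well-posedness on the torus for $s>1/2$. In the same range, Bessaih and Garrido-Atienza [4] allowed a stationary force and found a local attractor, consisting of one point, when the viscosity is large. They note that their invariant ball is not shown to absorb arbitrary bounded sets [4, Remark 5.5].

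The obstruction is that the step-by-step estimates deteriorate with every delay interval. Leray's argument for eventual regularity [15] is not available either. It restarts the solution at an instant where the gradient is small, whereas (1.1) remembers a whole interval.

Our first result removes both the large viscosity and the localness when there is no force. For $s\ge1/2$ and all $\nu,r>0$, the zero state attracts every bounded subset of $Z^s$ exponentially in every Sobolev norm. For bounded histories of a given initial energy, the waiting time is at most of order $\log\log\|z\|_{L^\infty}$. See Theorem 3.2 and Corollary 3.3.

Our main result is that the exponent $1/2$ is sharp. Let $0\le s<1/2$. For every history in a dense $G_\delta$ subset of $Z^s$, the weak solution of (1.1) is unique, satisfies the global and local energy equalities, and decays exponentially in $L^2$. Nevertheless,

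$$u\notin L^q(I,L^p(B))\qquad\text{whenever}\quad \frac2q+\frac3p\le1,$$

for **every** open interval $I\subset(0,\infty)$ and **every** ball $B\subset\Omega$; see Theorem 5.3. By contrast, suitable Leray–Hopf solutions of the classical unforced equation are smooth for large times [15], and are locally bounded outside a set of zero one-dimensional parabolic measure [6]. The theorem requires $r>0$. It neither uses nor implies blow-up for the classical equation, for which we refer to [13] in the forced case.

The history acts as a drift only during $(0,r)$. Afterwards the drift is the solution itself, whose energy is exponentially small. To reach the $N$th delay interval, one has to steer a chain of $N$ Oseen equations, each driven by the solution of the preceding one, with a single control that is small in $Z^s$. Theorem 5.1 does this along any smooth solution whose vorticity is nonzero at $N$ given space-time points. The proof has three ingredients.

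1. Because of the pressure, transport operators with disjointly supported drifts do not commute. Their commutators approximate a large class of skew-symmetric operators of rank two.
2. With these operators, a field can trace a prescribed pattern at one scale by drawing energy from a weak reservoir at a larger scale, and can then rebuild the reservoir at a smaller scale. The pattern traced in one delay interval is the drift needed in the next.
3. The amplitudes of all reservoirs are adjusted simultaneously by Brouwer's theorem.

The generation of commutators by oscillating controls is due to Kurzweil and Jarník [12] and Sussmann and Liu [17], and Lie extensions were brought to fluid equations by Agrachev and Sarychev [2]. The commutators used here are values of the curvature tensor of the group of volume-preserving diffeomorphisms studied by Arnold [3]. A mechanism that reproduces itself at smaller scales appears in Tao's work on an averaged equation [18]. Concentration of a passive solenoidal field was observed numerically by Kumar and Weber [11]. The proof of Theorem 3.2 combines a splitting in the spirit of Calderón [7] with a superlinear iteration in the spirit of De Giorgi [8].

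Section 2 collects the basic facts on (1.1), and Sect. 3 treats the case $s\ge1/2$. The control of the Oseen equation by its drift is developed in Sect. 4 and applied to the case $s<1/2$ in Sect. 5. Two linear estimates are proved in the Appendix.

## 2. Analysis of the State Equation

### 2.1. Preliminaries

The substitution $u(t,x)=\nu U(\nu t,x)$ replaces $(\nu,r)$ by $(1,\nu r)$. We therefore take $\nu=1$ from now on.

We write $\|\cdot\|_p$ for the $L^p$-norm in space, $(\cdot,\cdot)$ for the $L^2$ inner product, $P$ for the Leray projection, and

$$[v]:=\|\nabla v\|_\infty .$$

Put $H:=V^0$ and $Z^\infty:=\bigcap_sZ^s$. The space $Z^\infty$ is dense in each $Z^s$. Generic constants are denoted by $c$, and repeated indices are summed.

For $0<\ell\le1$, let $\Omega_\ell$ be the torus of side $2\pi/\ell$, identified with a cube centered at the origin. The kernel $O_t$ of $e^{t\Delta}P$ on $\mathbb R^3$ satisfies [14, Chapter 11]

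$$|\nabla^mO_t(x)|\le c_m(|x|+\sqrt t)^{-3-m},\qquad m\ge1. \tag{2.1}$$

By periodization and the boundedness of $P$ in $L^6$, the following hold on $\Omega_\ell$ for $0<t\le1$, with constants independent of $\ell$:

$$\|e^{t\Delta}Pf\|_6\le c\|f\|_6,\qquad [e^{t\Delta}Pf]\le ct^{-3/4}\|f\|_6, \tag{2.2}$$

$$\|e^{t\Delta}f\|_\infty\le ct^{-3/4}\|f\|_2,\qquad \|e^{t\Delta}P\operatorname{div}F\|_\infty\le ct^{-\frac12-\frac3{2p}}\|F\|_p\quad(p=6,\infty). \tag{2.3}$$

The *Oseen equation* with a solenoidal drift $b$ is

$$\partial_tv-\Delta v+P(b\cdot\nabla v)=f,\qquad\operatorname{div}v=0. \tag{2.4}$$

Unless a source is mentioned, $f=0$.

### 2.2. Weak and Strong Solutions

Let $z\in Z^0$. A *weak solution* of (1.1) is a weakly continuous function $u:[-r,\infty)\to H$ with $u=z$ on $[-r,0]$ and $u\in L^2(0,\infty;V^1)$, which solves the equation in distributions and satisfies

$$\|u(t)\|_2^2+2\int_0^t\|\nabla u\|_2^2\,d\tau\le\|z(0)\|_2^2\qquad\text{for all }t\ge0. \tag{2.5}$$

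If equality holds in (2.5), then $\|u(t)\|_2\le e^{-t}\|z(0)\|_2$ by the Poincaré inequality.

**Proposition 2.1.** *Every $z\in Z^0$ has a weak solution. Every $\bar z\in Z^\infty$ has a solution $\bar u\in\bigcap_mC([-r,\infty),V^m)$. Given such a $\bar z$ and $T>0$, there is a constant $c_{\bar z,T}$ such that every weak solution $u$, with any history $z\in Z^0$, satisfies*

$$\sup_{0\le t\le T}\|u(t)-\bar u(t)\|_2+\|u-\bar u\|_{L^2(0,T;V^1)}\le c_{\bar z,T}\|z-\bar z\|_{Z^0}. \tag{2.6}$$

*Proof.* The solution $\bar u$ is obtained by solving (2.4) with a smooth drift on successive intervals of length $r$.

For $z\in Z^0$, take $z_n\in Z^\infty$ converging to $z$. The corresponding solutions are bounded in $L^\infty(H)\cap L^2(V^1)$, and their time derivatives are bounded in $L^\infty(V^{-3})$. The Aubin–Lions lemma gives a subsequence converging to a weak solution.

For (2.6), test the equation for $u$ with $\bar u$ and the equation for $\bar u$ with $u$. Together with (2.5), this gives for $y:=u-\bar u$

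$$\|y(t)\|_2^2+2\int_0^t\|\nabla y\|_2^2\,d\tau\le\|y(0)\|_2^2-2\int_0^t(y^r\cdot\nabla\bar u,y)\,d\tau .$$

Since $\nabla\bar u$ is bounded on $[0,T]\times\Omega$, the Gronwall lemma applied to $\sup_{[-r,t]}\|y\|_2^2$ finishes the proof. □

The next statement follows from the usual estimates in the Fujita–Kato class [9].

**Proposition 2.2.** *If $z\in Z^{1/2}$, then the weak solution is unique, satisfies the energy equality, and belongs to $C([0,T],V^{1/2})\cap L^2(0,T;V^{3/2})$ for every $T$. Its norm in $L^\infty((2r,3r)\times\Omega)$ is bounded in terms of $r$ and $\|z\|_{Z^{1/2}}$.*

*Proof.* By interpolation, $Z^{1/2}\subset L^4(-r,0;V^1)$. If $b\in L^4(V^1)$ and $v\in L^\infty(H)\cap L^2(V^1)\subset L^4(L^3)$ solves (2.4), then $\partial_tv\in L^2(V^{-1})$. This gives the energy equality and uniqueness for (2.4). Moreover,

$$|(b\cdot\nabla v,(-\Delta)^{\sigma}v)|\le c\|b\|_{V^1}\|v\|_{V^\sigma}^{1/2}\|v\|_{V^{\sigma+1}}^{3/2},\qquad\sigma\in\{1/2,1\}.$$

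The case $\sigma=1/2$ and the Gronwall lemma propagate the class $Z^{1/2}$ from each delay interval to the next. The case $\sigma=1$ then bounds $u$ in $L^\infty(r/2,3r;V^1)$.

Hence $u^r$ is bounded in $L^6$ on $[3r/2,3r]$. The Duhamel formula, (2.3) with $p=6$, and the Gronwall lemma with kernel $(t-\tau)^{-3/4}$ give the last assertion. □

## 3. Long-Time Behavior for Critical and Subcritical Histories

Let $z\in Z^0$ be bounded. Then the weak solution is unique, satisfies the energy equality, and is bounded on bounded time intervals, as one sees step by step from Lemma 7.1. We compare the growth of its maximum with the decay of the part of $u$ that is not of order one.

For $t\ge0$ and $w\in C([t,\infty),H)\cap L^2(t,\infty;V^1)$, put

$$\|w\|_{E(t)}:=\sup_{\tau\ge t}\|w(\tau)\|_2+\|\nabla w\|_{L^2((t,\infty)\times\Omega)},$$

$$d(t):=\inf\{\|w\|_{E(t)}:\ |u-w|\le1\text{ on }[t,\infty)\times\Omega\}.$$

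The function $d$ is nonincreasing, and $d(t)\le2\|u(t)\|_2$.

**Lemma 3.1.** *There is $\eta\in(0,1/(2e)]$, depending only on $r$, such that $\|u(t)\|_2\le\eta$ implies $d(t+6r/5)\le d(t)^{5/3}$.*

*Proof.* Let $\varepsilon>d(t)$ and choose an admissible $w$ with $\|w\|_{E(t)}\le\varepsilon$. Split $w=w_{\rm lo}+w_{\rm hi}$, where $w_{\rm lo}$ contains the Fourier modes of length at most $\varepsilon^{-2/3}$. On $[t,\infty)$ we have

$$\|w_{\rm lo}\|_\infty\le c,\qquad\|w_{\rm hi}\|_{L^2((t,\infty)\times\Omega)}\le\varepsilon^{5/3}.$$

Thus $b:=(u-w_{\rm hi})^r$ is bounded on $[t+r,\infty)\times\Omega$ by an absolute constant.

Let $\chi$ be a smooth nondecreasing function that passes from $0$ to $1$ on $[t+r,t+6r/5]$, with $\chi'\le c/r$. Let $G$ solve (2.4) with drift $b$, source $\chi'u$ and $G(t+r)=0$. The energy estimate gives $\|G\|_2\le\eta$, and then Lemma 7.1 gives $\|G\|_\infty\le c_r\eta$ for all later times. Choose $\eta$ with $c_r\eta\le1/2$.

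The field $W:=\chi u-G$ vanishes at time $t+r$ and solves

$$\partial_tW-\Delta W+P(u^r\cdot\nabla W)=-P\operatorname{div}(w_{\rm hi}^r\otimes G).$$

The drift $u^r$ does not appear in the energy estimate. Hence $\|W\|_{E(t+r)}\le2\varepsilon^{5/3}\sup\|G\|_\infty\le\varepsilon^{5/3}$. Since $u-W=G$ after time $t+6r/5$, the lemma follows. □

**Theorem 3.2.** *There are constants $c_r$ and $c_{r,m}$ with the following property. Let $z\in Z^0$ be bounded, and put*

$$T_z:=c_r\bigl(1+\log(1+\|z(0)\|_2)+\log\log(e+\|z\|_{L^\infty})\bigr).$$

*Then, for every integer $m\ge0$,*

$$\|u(t)\|_\infty+\|u(t)\|_{V^m}\le c_{r,m}e^{-t}\|z(0)\|_2\qquad\text{for all }t\ge T_z+m(r+1).$$

*Proof.* Let $Y(t):=1+\sup_{[-r,t]}\|u\|_\infty$. For $0<\tau\le t+r$, apply Lemma 7.1 at time $\tau$ with $h=\min\{\tau,c_0Y(t)^{-2}\}$. Use the maximum norm of $z(0)$ if $h=\tau$, and the energy bound otherwise. This gives $Y(t+r)\le cY(0)Y(t)^{3/2}$, and therefore

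$$\log Y(t)\le c\,(3/2)^{t/r}\log(e+\|z\|_{L^\infty}). \tag{3.1}$$

For $t\ge T_0:=\log(1+\|z(0)\|_2/\eta)$ we have $\|u(t)\|_2\le\eta$ and $d(t)\le1/e$. Iterating Lemma 3.1 gives

$$d(t)\le\exp\Bigl(-\tfrac35\,(5/3)^{5(t-T_0)/(6r)}\Bigr),\qquad t\ge T_0. \tag{3.2}$$

Now apply Lemma 7.1 with $h=c_0Y(t)^{-2}$ and the splitting in the definition of $d$. For $t\ge T_0+1$ we get

$$\|u(t)\|_\infty\le c\bigl(1+Y(t)^{3/2}d(t-1)\bigr).$$

Since $(5/3)^5>(3/2)^6$, the decay (3.2) overtakes the growth (3.1). More precisely, $Y(t)^{3/2}d(t-1)\le1$ for

$$t\ge T_1:=c_r\bigl(1+T_0+\log\log(e+\|z\|_{L^\infty})\bigr).$$

After time $T_1+r$ the drift is thus bounded by an absolute constant. Lemma 7.1 and the decay of the energy give the assertion for $m=0$. The remaining cases follow by induction from Lemma 7.2 with $h=1$, because $e^{-t}\|z(0)\|_2\le1$ for $t\ge T_0$. □

**Corollary 3.3.** *Let $s\ge1/2$, let $\mathcal B\subset Z^s$ be bounded, and let $m\ge0$ be an integer. There are $c,T>0$ such that $\|u(t)\|_{V^m}\le ce^{-t}$ for all $z\in\mathcal B$ and $t\ge T$.*

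*Proof.* By Proposition 2.2, Theorem 3.2 applies to the histories $u(3r+\cdot)$, uniformly for $z\in\mathcal B$. □

## 4. Control of the Oseen Equation by Its Drift

We work on $\mathbb R^3$ until Lemma 4.4. Let $H^m_\sigma$ be the space of solenoidal fields in $H^m(\mathbb R^3)^3$, let $H^\infty_\sigma:=\bigcap_mH^m_\sigma$, and let

$$\mathcal V:=\{\operatorname{curl}a:\ a\in C_0^\infty(\mathbb R^3)^3\}.$$

For $b,\varphi_1,\varphi_2\in\mathcal V$, define the skew-symmetric operators

$$L_bv:=P(b\cdot\nabla v),\qquad(\varphi_1\wedge\varphi_2)v:=(v,\varphi_2)\varphi_1-(v,\varphi_1)\varphi_2 .$$

We call $\varphi_1$ and $\varphi_2$ *separated* if they are curls of test fields with disjoint supports. We write $\omega_v:=\operatorname{curl}v$.

### 4.1. Commutators of Transport Operators

For an open ball $B$, let $\mathfrak g(B)$ be the Lie algebra of operators on $H_\sigma^\infty$ generated by the $L_b$ with $\operatorname{supp}b\subset B$. Let $\mathfrak k(B)$ be the ideal generated by the commutators $[L_b,L_{\tilde b}]$ in which $b$ and $\tilde b$ have disjoint supports. By the Jacobi identity, $\mathfrak k(B)$ is spanned by the operators

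$$[L_{b_1},[\dots,[L_{b_n},[L_b,L_{\tilde b}]]\dots]],\qquad n\ge0,\quad\operatorname{supp}b\cap\operatorname{supp}\tilde b=\emptyset. \tag{4.1}$$

The kernel of $P$ is smooth off the diagonal. Hence $L_bL_{\tilde b}$, and therefore every element of $\mathfrak k(B)$, is bounded from $H_\sigma^{-m}$ to $H^m_\sigma$ for all $m$.

An element of $\mathfrak g(B)$ depends on its argument $v$ only through $\nabla v|_B$, so it acts on all smooth solenoidal fields. For such a field there is $\tilde v\in\mathcal V$ with

$$\nabla\tilde v=\nabla v\ \text{ on }B,\qquad\|\tilde v\|_2\le c_B[v]. \tag{4.2}$$

Indeed, take $\tilde v=\operatorname{curl}(\chi a)$, where $\chi$ is a cutoff equal to one on $B$ and $a(x)=\int_0^1\tau(v(\tau x)-v(0))\times x\,d\tau$.

We say that an operator $N$ on $H_\sigma^\infty$ is *attainable in a ball $U$* if there is a sequence $T_\lambda\in\mathfrak g(U)$ such that, for all $v\in H^\infty_\sigma$,

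$$\|T_\lambda v\|_2\le c\|v\|_{H^3(U)},\qquad T_\lambda v\rightharpoonup Nv\ \text{ in }L^2\ \text{ as }\lambda\to\infty, \tag{4.3}$$

with $c$ independent of $\lambda$ and $v$. These operators form a linear space, which contains the $L_b$ with $\operatorname{supp}b\subset U$.

**Lemma 4.1.** *For $a\in C_0^\infty(U)^3$, the operator $N_av:=\operatorname{curl}(a_j\nabla v_j)+P(\omega_v\cdot\nabla a)$ is attainable in $U$. Its bilinear form is*

$$(N_av,w)=\int a_j\,(\omega_w\cdot\nabla v_j-\omega_v\cdot\nabla w_j)\,dx. \tag{4.4}$$

*Proof.* Formula (4.4) follows by integration by parts. Let $(\beta,\gamma,\xi)$ be an orthonormal frame with $\beta\times\gamma=\xi$, let $P_\xi:=I-\xi\otimes\xi$, and let $f,\tilde f\in C_0^\infty(U)$. Put

$$b:=\lambda^{-1}\operatorname{curl}\bigl(f\sin(\lambda\xi\cdot x)\,\beta\times\xi\bigr)=f\cos(\lambda\xi\cdot x)\beta+O(\lambda^{-1}),$$

and define $\tilde b$ in the same way from $\tilde f$ and $\gamma$.

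For a test field $h$, the field $\cos(\lambda\xi\cdot x)h$ equals

$$\lambda^{-1}\operatorname{curl}\bigl(\sin(\lambda\xi\cdot x)\,h\times\xi\bigr)+\lambda^{-1}\nabla\bigl(\sin(\lambda\xi\cdot x)\,h\cdot\xi\bigr)$$

up to $\lambda^{-1}\sin(\lambda\xi\cdot x)$ times first derivatives of $h$. Taking $h=\tilde f\partial_\gamma v$, we obtain

$$L_{\tilde b}v=\tilde f\cos(\lambda\xi\cdot x)P_\xi\partial_\gamma v+\varrho,\qquad\lambda\|\varrho\|_2+\|\nabla\varrho\|_2\le c\|v\|_{H^3(U)},$$

and similarly for $L_b$. Since $b\cdot\xi=O(\lambda^{-1})$, both $L_bL_{\tilde b}$ and $L_{\tilde b}L_b$ satisfy the bound in (4.3). Furthermore,

$$([L_b,L_{\tilde b}]v,w)=(L_bv,L_{\tilde b}w)-(L_{\tilde b}v,L_bw)\longrightarrow\frac12\int f\tilde f\,q_\xi\,dx,$$

where

$$q_\xi:=(|\xi|^2\delta_{ij}-\xi_i\xi_j)\;\xi\cdot(\nabla v_i\times\nabla w_j).$$

By homogeneity, the form $\int fq_\xi\,dx$ is attainable for every $f\in C_0^\infty(U)$ and every $\xi\in\mathbb R^3$.

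As $q_\xi$ is cubic in $\xi$, its Laplacian in $\xi$ is a finite linear combination of its values. Hence $\int f\Delta_\xi q_\xi\,dx$ is attainable as well. With $\mathbf e_i$ the coordinate vectors, the identity $\omega_v=\nabla v_i\times\mathbf e_i$ gives

$$\Delta_\xi q_\xi=8\,\xi\cdot(\nabla v_i\times\nabla w_i)-2\,\xi_j(\omega_w\cdot\nabla v_j-\omega_v\cdot\nabla w_j).$$

Finally, $\int f\xi\cdot(\nabla v_i\times\nabla w_i)\,dx=-(L_{\operatorname{curl}(f\xi)}v,w)$. Therefore $N_{f\xi}$ is attainable, and the lemma follows by linearity. □

**Proposition 4.2.** *Let $\varphi_1,\varphi_2\in\mathcal V$ be separated. For every sufficiently large ball $B$, the operator $\varphi_1\wedge\varphi_2$ is a limit of elements of $\mathfrak k(B)$ in the Hilbert–Schmidt norm on $H^0_\sigma$.*

*Proof.* Choose a ball $U_1$ containing the supports of both potentials, and a ball $U_2$ at positive distance from $U_1$. Let $B\supset U_1\cup U_2$. Denote by $\bar{\mathfrak k}$ the closure, in the Hilbert–Schmidt norm, of the Hilbert–Schmidt elements of $\mathfrak k(B)$. It is a weakly closed subspace and a Lie algebra.

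*Step 1.* We show that $[N_a,N_{\tilde a}]\in\bar{\mathfrak k}$ if $a\in C_0^\infty(U_1)^3$ and $\tilde a\in C_0^\infty(U_2)^3$. Let $T_\lambda$ and $\tilde T_\lambda$ be the corresponding sequences from (4.3). The generators of $\mathfrak g(U_1)$ and $\mathfrak g(U_2)$ commute modulo $\mathfrak k(B)$, so $[T_\lambda,\tilde T_\lambda]\in\mathfrak k(B)$.

For $\zeta\in C_0^\infty(U_1)^3$,

$$|(\tilde T_\lambda v,\zeta)|=|(v,\tilde T_\lambda P\zeta)|\le c\|v\|_2\|P\zeta\|_{H^3(U_2)}\le c\|v\|_2\|\zeta\|_{H^{-5}}.$$

Thus $\|\tilde T_\lambda v\|_{H^5(U_1)}\le c\|v\|_2$. The embedding $H^5(U_1)\subset H^3(U_1)$ is Hilbert–Schmidt by Maurin's theorem [1, Chapter VI]. It follows that $T_\lambda\tilde T_\lambda$ is bounded in the Hilbert–Schmidt norm, and that $\tilde T_\lambda v\to N_{\tilde a}v$ strongly in $H^3(U_1)$.

By (4.3), $T_\lambda\tilde T_\lambda v\rightharpoonup N_aN_{\tilde a}v$. Hence $T_\lambda\tilde T_\lambda$ converges weakly to $N_aN_{\tilde a}$ in the Hilbert–Schmidt class. Taking adjoints treats the opposite product and proves the claim.

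*Step 2.* For a matrix function $\Sigma\in C_0^\infty(U_1\times U_2)^{3\times3}$, define $K_\Sigma$ by

$$(K_\Sigma v,w):=\iint\bigl(\omega_w(x)\cdot\Sigma(x,y)\omega_v(y)-\omega_v(x)\cdot\Sigma(x,y)\omega_w(y)\bigr)\,dx\,dy .$$

Its Hilbert–Schmidt norm is at most $c\|\Sigma\|_{H^2}$. We show that $K_\Sigma\in\bar{\mathfrak k}$ whenever $\Sigma$ is symmetric and trace-free.

Let $\Gamma(x):=1/(4\pi|x|)$. On $U_1$, the field $N_{\tilde a}v$ is the gradient of $\partial_k\partial_l\Gamma*((\omega_v)_k\tilde a_l)$. Inserting this in (4.4) gives $[N_a,N_{\tilde a}]=K_\Sigma$ with

$$\Sigma(x,y)=\mathbb G(x-y)\bigl(a(x)\otimes\tilde a(y)\bigr),\qquad(\mathbb G(x)S)_{ik}:=\partial_i\partial_j\partial_k\partial_l\Gamma(x)S_{jl}.$$

By density of sums of tensor products, $K_{\mathbb GS}\in\bar{\mathfrak k}$ for every $S\in C_0^\infty(U_1\times U_2)^{3\times3}$.

It remains to check that $\mathbb G(x)$ is invertible on symmetric trace-free matrices for $x\ne0$. By rotation and scaling we may take $x=\mathbf e_3$. Up to permutations of the indices, the nonzero fourth derivatives of $1/|x|$ at this point are

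$$\partial_{3333}=24,\quad\partial_{1133}=\partial_{2233}=-12,\quad\partial_{1111}=\partial_{2222}=9,\quad\partial_{1122}=3 .$$

So $4\pi\mathbb G(\mathbf e_3)$ has the eigenvalue $36$ on $\operatorname{diag}(1,1,-2)$. It has the eigenvalue $-24$ on the symmetric parts of $\mathbf e_1\otimes\mathbf e_3$ and $\mathbf e_2\otimes\mathbf e_3$. It has the eigenvalue $6$ on $\operatorname{diag}(1,-1,0)$ and on the symmetric part of $\mathbf e_1\otimes\mathbf e_2$. This proves the claim.

*Step 3.* Let $|\mathbf n|=1$, $f\in C_0^\infty(U_1)$ and $F\in C_0^\infty(U_2)$. The matrix

$$\Sigma(x,y):=f(x)\bigl(\Delta F\,\mathbf n\otimes\mathbf n-\nabla^2F\bigr)(y)$$

is symmetric and trace-free. The Hessian does not contribute to $K_\Sigma$, because vorticities are solenoidal. Therefore

$$\operatorname{curl}(f\mathbf n)\wedge\operatorname{curl}(\Delta F\,\mathbf n)\in\bar{\mathfrak k}. \tag{4.5}$$

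By bilinearity we may assume that $\varphi_1=\operatorname{curl}(f_1\mathbf n_1)$ and $\varphi_2=\operatorname{curl}(f_2\mathbf n_2)$, where $f_1$ and $f_2$ have disjoint supports. Take $0\ne F_1\in C_0^\infty(U_2)$ and put

$$\rho_1:=\operatorname{curl}(\Delta F_1\mathbf n_1),\qquad F_2:=\Delta(\mathbf n_2\cdot\operatorname{curl}\rho_1),\qquad\rho_2:=\operatorname{curl}(\Delta F_2\mathbf n_2).$$

The function $F_2$ arises from $F_1$ by a nonzero differential operator with constant coefficients, so $(\rho_1,\rho_2)=\|F_2\|_2^2>0$. All other pairs among the four fields have disjoint supports. Hence

$$[\varphi_1\wedge\rho_1,\ \rho_2\wedge\varphi_2]=(\rho_1,\rho_2)\,\varphi_1\wedge\varphi_2 .$$

The left-hand side belongs to $\bar{\mathfrak k}$ by (4.5). □

### 4.2. Approximation by Oscillating Drifts

Let $\Theta$ be a compact box in a Euclidean space, possibly a point. A *coefficient* is a smooth real function on $\Theta\times[0,1]$ that vanishes for $t$ outside a compact subset of $(1/4,3/4)$. A *control family* over $\Theta$ is a finite sum

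$$b_\theta(t,x)=\sum_i\alpha_i(\theta,t)b_i(x)$$

with coefficients $\alpha_i$ and fields $b_i\in\mathcal V$.

A *generator* is a finite sum $\mathcal L_\theta(t)=\sum_i\alpha_i(\theta,t)X_i$, where each $X_i$ is of the form $L_b$, of the form (4.1), or of the form $\varphi_1\wedge\varphi_2$ with separated fields. For a smooth solenoidal $v_0$ with $[v_0]<\infty$, consider

$$\partial_tv-\Delta v+\mathcal L_\theta(t)v=0,\qquad v(0)=v_0. \tag{4.6}$$

Each $X_i$ maps $H_\sigma^{m+1}$ boundedly to $H_\sigma^m$, and depends only on the gradient of its argument in a fixed ball. So (4.6) has a unique solution with $v-e^{t\Delta}v_0\in C^\infty([0,1],H^m_\sigma)$ for all $m$. Each of these norms is at most $c[v_0]$, uniformly in $\theta$.

**Proposition 4.3.** *For every generator $\mathcal L$ and every $\eta>0$, there is a control family $b$ over the same box with the following property. For all $\theta$ and $v_0$, the solution $v$ of (4.6) and the solution $v^b$ of (4.6) with $L_{b_\theta(t)}$ in place of $\mathcal L_\theta(t)$ satisfy*

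$$\sup_{0\le t\le1}\|v^b(t)-v(t)\|_6+[v^b(1)-v(1)]\le\eta[v_0].$$

*Proof.* By linearity we may assume $[v_0]\le1$. Both fields solve the heat equation on $[3/4,1]$, so it suffices to approximate $v$ in $C([0,1],H^1)$, uniformly in $\theta$ and $v_0$. We change the generator finitely many times, each time with an arbitrarily small error.

First, use Proposition 4.2 to replace each operator of rank two by an element of $\mathfrak k(B)$ at distance at most $\varepsilon$, with $B$ fixed. Call the new generator $\mathcal L'$. By (4.2), $\|(\mathcal L-\mathcal L')v\|_2\le c\varepsilon$. The norm of $\mathcal L':H^1_\sigma\to H^0_\sigma$ is bounded independently of $\varepsilon\le1$. The $H^1$ energy estimate shows that the solution changes by $O(\varepsilon)$.

Next, suppose that the generator is $\mathcal L_0+\alpha[X,Y]$, where $[X,Y]$ is of the form (4.1). Thus $X$ is a transport operator, and $Y$ is a transport operator or a shorter commutator of the same form. Choose a coefficient $\chi(t)$ equal to one on the support of $\alpha$, and put

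$$C(t,\tau):=2\alpha\cos\tau\,X+\chi\sin\tau\,Y,\qquad D(t,\tau):=2\alpha\sin\tau\,X-\chi\cos\tau\,Y .$$

Then $\partial_\tau D=C$, and the mean of $CD$ in $\tau$ is $-\alpha[X,Y]$. We replace the generator by $\mathcal L_0+\sqrt\lambda\,C(t,\lambda t)$.

Let $v$ be the solution for the old generator. Let $v_2(t,\tau)$ be the periodic solution with zero mean of $\partial_\tau v_2=(CD+\alpha[X,Y])v$. The field

$$v-\lambda^{-1/2}D(t,\lambda t)v+\lambda^{-1}v_2(t,\lambda t)$$

has initial value $v_0$ and differs from $v$ by $O(\lambda^{-1/2})$ in $H^1$. It solves the new equation up to a residual of size $O(\lambda^{-1/2})$ in $L^2$.

Let $E$ be its difference from the exact solution of the new equation. By skew-symmetry,

$$\sup_t\|E\|_2^2+\int_0^1\|\nabla E\|_2^2\,dt\le c\lambda^{-1}.$$

Each operator $X_i$ in the generator satisfies $|(\nabla X_iE,\nabla E)|\le c\|E\|_{H^1}^2$. Consequently

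$$\sup_t\|\nabla E\|_2^2\le c\sqrt\lambda\int_0^1\|E\|_{H^1}^2\,dt+c\lambda^{-1}\le c\lambda^{-1/2}.$$

Fix $\lambda$ large. Each such replacement shortens one commutator, so after finitely many of them only transport operators remain. □

We now pass to large tori and allow errors in the drift. Periodic fields are also regarded as fields on $\mathbb R^3$. From here on, drifts on a torus are solenoidal and continuous in time with values in $C^\infty$.

**Lemma 4.4.** *Let $b$ be a control family and $\eta>0$. There is $\delta>0$ with the following property. Let $\ell\le\delta$, let $v_0$ be smooth and solenoidal on $\Omega_\ell$, and let $\hat b$ be a drift with $\sup_t\|\hat b-b_\theta\|_{L^6(\Omega_\ell)}\le\delta$. Then the solution $\hat v$ of the Oseen equation on $\Omega_\ell$ with drift $\hat b$ and datum $v_0$ satisfies*

$$\sup_{0\le t\le1}\bigl(\|\hat v-v^b\|_{L^6(\Omega_\ell)}+\|\nabla(\hat v-v^b)\|_{L^\infty(\Omega_\ell)}\bigr)\le\eta[v_0].$$

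*Proof.* Assume $[v_0]\le1$. The field $y:=v^b-e^{t\Delta}v_0$ solves the Stokes system on $\mathbb R^3$ with the source $-\operatorname{div}(b_\theta\otimes(v^b-v^b(t,0)))$. The tensor here is bounded and supported in a fixed ball. By (2.1), $|y|+|\nabla y|\le c|x|^{-4}$ for large $|x|$.

The periodization $y^\sharp$ of $y$ therefore satisfies $|y^\sharp-y|+|\nabla(y^\sharp-y)|\le c\ell^4$ on the cube $\Omega_\ell$. By Poisson summation, it solves the periodic Stokes system with the same source.

Put $v^\sharp:=e^{t\Delta}v_0+y^\sharp$ and $E:=\hat v-v^\sharp$. Then $E(0)=0$ and

$$\partial_tE-\Delta E+P(\hat b\cdot\nabla E)=-P\bigl((\hat b-b_\theta)\cdot\nabla v^\sharp+b_\theta\cdot\nabla(y^\sharp-y)\bigr).$$

By (2.2),

$$\|E(t)\|_6+[E(t)]\le c\int_0^t(t-\tau)^{-3/4}\bigl([E(\tau)]+\delta+\ell^4\bigr)\,d\tau .$$

The Gronwall lemma with this integrable kernel finishes the proof. □

### 4.3. Tracking and Renewal

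Fix a radial function $\psi\in C_0^\infty(\{1<|x|<2\})$ with $\psi\ge0$ and $\int\psi\,dx=1$. For a unit vector $\mathbf n$ and $R>0$, define the mean vorticity

$$m_R(v):=\int\psi(x)\,\mathbf n\cdot\omega_v(Rx)\,dx .$$

It measures the reservoir at scale $R$. For $\Lambda>1$, let $v^\Lambda(x):=\Lambda^{-1}v(x/\Lambda)$. Then

$$[v^\Lambda]=\Lambda^{-2}[v],\qquad\|v^\Lambda\|_6=\Lambda^{-1/2}\|v\|_6 . \tag{4.7}$$

In the next result it is essential that $c_*$ and $\Lambda_0$ depend neither on the target nor on the accuracy.

**Theorem 4.5.** *There are absolute constants $c_*$ and $\Lambda_0\ge4$ with the following property. Let $\Lambda\ge\Lambda_0$, $|\mathbf n|=1$, $\varepsilon>0$, and let $w$ be a control family over $\Theta$. Then there are $R,g,\delta>0$ and a control family $b$ over $[0,8]\times\Theta$ such that the following holds.*

*Let $(\mu,\theta)\in[0,8]\times\Theta$ and $\ell\le\delta$. Let $v$ solve the Oseen equation on $[0,1]\times\Omega_\ell$ with a smooth datum $v_0$ and a drift $\hat b$ satisfying $\sup_t\|\hat b-b_{\mu,\theta}\|_6\le\delta$. Then*

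$$\sup_{0\le t\le1}\|v(t)-e^{t\Delta}v_0-g^{-1}m_R(v_0)w_\theta(t)\|_6\le\varepsilon g^{-1}[v_0], \tag{4.8}$$

$$|m_R(v(1)^\Lambda)-\mu\,m_R(v_0)|\le c_*\Lambda^{-1}[v_0], \tag{4.9}$$

$$[v(1)^\Lambda]\le c_*|m_R(v_0)|+c_*\Lambda^{-1}[v_0]. \tag{4.10}$$

*Proof.* In this proof, constants without a subscript are absolute. We first work on $\mathbb R^3$ with a generator of finite rank, and we assume $[v_0]\le1$.

Let $R\ge\Lambda^2$ be large and put

$$g:=R^{-8/5},\quad\Phi:=\operatorname{curl}(\psi\mathbf n),\quad\kappa:=\|\Phi\|_2^2,\quad\Phi_R(x):=R\,\Phi(x/R),\quad\Psi:=\kappa^{-1}\Lambda^2\Phi_{R/\Lambda}.$$

Then $m_R(v)=R^{-5}(v,\Phi_R)$, $m_R(\Phi_R)=\kappa$ and $\Psi^\Lambda=\Phi_R/\kappa$. By scaling,

$$
\begin{gathered}
[\Phi_R]\le c,\qquad[\Psi]\le c\Lambda^2,\qquad[\Delta\Psi]\le c\Lambda^4R^{-2}\le c,\\
|m_R(v)|\le c[v],\qquad|m_R(\Delta v)|\le cR^{-2}[v],\qquad R^{-5}|(v,\Psi)|\le c\Lambda^{-3}[v].
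\end{gathered}\tag{4.11}
$$

Choose $t_1\in(1/4,3/4)$ such that $w$ vanishes for $t\ge t_1$. Let $\chi$ increase smoothly from $0$ to $1$, with $\operatorname{supp}\chi'\subset(t_1,3/4)$. Put

$$F:=g^{-1}(\partial_t-\Delta)w_\theta+\mu\chi'\Psi,\qquad\mathcal L:=-R^{-5}F\wedge\Phi_R .$$

For large $R$, the fields occurring in $F$ are separated from $\Phi_R$, so $\mathcal L$ is a generator. Equation (4.6) becomes

$$\partial_tv-\Delta v=m(t)F-n(t)\Phi_R,\qquad m(t):=m_R(v(t)),\quad n(t):=R^{-5}(v(t),F(t)).$$

Write $m_0:=m(0)$ and

$$v=e^{t\Delta}v_0+m_0(g^{-1}w_\theta+\mu\chi\Psi)+y .$$

The functional $m_R$ vanishes on fields supported in $\{|x|<R\}$. Hence $y(0)=0$ and

$$
\begin{aligned}
\partial_ty-\Delta y&=(m-m_0)F-n\Phi_R+m_0\mu\chi\Delta\Psi,\\
m'&=m_R\bigl(\Delta(e^{t\Delta}v_0+y)\bigr)-\kappa n .
\end{aligned}\tag{4.12}
$$

*The interval $[0,t_1]$.* Let $S_1:=\sup_{[0,t_1]}[y]$. Here $\chi=0$ and $[v]\le c_wg^{-1}(1+S_1)$. Since $F$ has zero mean,

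$$|n|\le c_wR^{-5}g^{-2}(1+S_1)=c_wR^{-9/5}(1+S_1).$$

By (4.11) and (4.12), the same bound holds for $|m-m_0|$. The Duhamel formula then gives

$$S_1\le c_wg^{-1}R^{-9/5}(1+S_1)=c_wR^{-1/5}(1+S_1).$$

Thus $S_1\le1$ and $|m-m_0|\le\Lambda^{-1}$ on $[0,t_1]$ for large $R$.

*The interval $[t_1,1]$.* Let $S:=\sup_{[t_1,1]}[y]$. Here $F=\mu\chi'\Psi$ and $[v]\le c(\Lambda^2+S)$. From (4.11), (4.12) and $\int\chi'\,dt=1$ we get

$$\int_{t_1}^1|n|\,dt+\sup_{[t_1,1]}|m-m_0|\le c\Lambda^{-3}(\Lambda^2+S).$$

The Duhamel formula now gives $S\le c+c\Lambda^{-1}(\Lambda^2+S)$. Hence $S\le c\Lambda$ if $\Lambda_0$ is a sufficiently large absolute constant. We have shown that

$$[v(1)-\mu m_0\Psi]\le c\Lambda. \tag{4.13}$$

The $L^6$-norms of $\Phi_R$, $\Psi$ and $\Delta\Psi$ are at most $c_\Lambda R^{3/2}$. The same bounds for $m-m_0$ and $n$ therefore give

$$\sup_t\|v-e^{t\Delta}v_0-g^{-1}m_0w_\theta\|_6\le c_{w,\Lambda}R^{3/2}=c_{w,\Lambda}R^{-1/10}g^{-1}. \tag{4.14}$$

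Fix $R$ so large that the right-hand side is at most $\varepsilon g^{-1}/2$.

Finally, apply Proposition 4.3 and Lemma 4.4 with $\eta=\min\{1,\varepsilon/4\}$. Decrease $\delta$ so that all supports lie in the cube $\Omega_\ell$. Then (4.8) and (4.13) hold for the solution on the torus. By (4.7), the estimate (4.13) becomes $[v(1)^\Lambda-\mu m_0\Phi_R/\kappa]\le c\Lambda^{-1}$, which implies (4.9) and (4.10). □

## 5. Generic Singularities for Supercritical Histories

### 5.1. The History as a Control

We show that an arbitrarily small change of the history can produce a prescribed pattern of critical size any number of delay intervals later.

**Theorem 5.1.** *Let $0\le s<1/2$, let $N\ge1$ be an integer, and let $\bar u$ be the solution with history $\bar z\in Z^\infty$. Suppose that $(t_*,x_*)\in(-r,0)\times\Omega$ satisfies*

$$\omega_k:=\operatorname{curl}\bar u(t_*+kr,x_*)\ne0\qquad\text{for }k=1,\dots,N. \tag{5.1}$$

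*Let $w$ be a control family without parameters and let $\varepsilon>0$. Then there are $z\in Z^\infty$, $\ell\in(0,\varepsilon)$ and $\tau$ with $|\tau-t_*-Nr|<\varepsilon$ such that $z(0)=\bar z(0)$, $\|z-\bar z\|_{Z^s}<\varepsilon$, and the solution with history $z$ satisfies*

$$\sup_{0\le t\le1}\|\ell u(\tau+\ell^2t,x_*+\ell\,\cdot)-w(t)\|_{L^6(\Omega_\ell)}\le\varepsilon. \tag{5.2}$$

*Proof.* For $t\in[-r,0]$ write $u_k(t):=u(t+kr)$, and similarly for $\bar u_k$. Thus $u_0=z$, and $u_k$ solves the Oseen equation with drift $u_{k-1}$. Repeated indices are not summed in this proof.

*Step 1: Choice of the control families.* Put

$$M:=\max_{1\le k\le N}[\bar u_k(t_*)],\qquad\gamma:=\min_{1\le k\le N}|\omega_k|\le2M,$$

$$D:=\max\{4M/\gamma,\,3c_*+1\},\qquad\Lambda:=\max\{\Lambda_0,\,2c_*D\}.$$

Let $\varepsilon_*>0$ be a number depending only on $M$ and $\gamma$, to be fixed in Step 6.

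Let $\Theta_N$ be a point, $w^N:=w$ and $\delta_{N+1}:=\varepsilon$. For $k=N,\dots,1$ in turn, apply Theorem 4.5 with $\mathbf n=\omega_k/|\omega_k|$, with the target $(\sigma,\theta)\mapsto\sigma w^k_\theta$ over $[0,1]\times\Theta_k$, and with the accuracy

$$\varepsilon_k:=\min\{\varepsilon_*,\delta_{k+1}\}/(4D).$$

This produces $R_k,g_k,\delta_k$ and a control family $w^{k-1}$ over $\Theta_{k-1}:=[0,8]\times[0,1]\times\Theta_k$. Denote the corresponding functional $m_{R_k}$ by $m^k$.

*Step 2: The histories.* Put $\ell_j:=\Lambda^{-j}$ and $t_j:=t_*-\sum_{i\ge j}\ell_i^2$. Let $j_1$ be a large integer. Define integers $j_1<j_2<\dots<j_{N+1}=:J$ by

$$2^{j_k-j_{k+1}}\le g_k^{-1}\ell_{j_k}^2|\omega_k|<2^{j_k-j_{k+1}+1}. \tag{5.3}$$

Set

$$A_{k,j}:=\min\{2^{j-j_{k+1}},1\},\qquad\sigma_{k,j}:=\begin{cases}0,&j<j_{k+1},\\1,&j\ge j_{k+1}.\end{cases}$$

The number $A_{k,j}$ is the intended amplitude of the $k$th reservoir at stage $j$. It is doubled at each stage from $j_k$ to $j_{k+1}$. From then on it stays equal to one, and $u_k$ traces $w^k$.

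Let $\mu=(\mu_{k,j})$, with $1\le k\le N$ and $j_k\le j<J$, range over the cube of arrays with entries in $[0,8]$. Set $\mu_{k,j}:=0$ for all other indices. Define $\theta_{k,j}\in\Theta_k$ recursively by $\theta_{k-1,j}:=(\mu_{k,j},\sigma_{k,j},\theta_{k,j})$, and put

$$z^\mu(t,x):=\bar z(t,x)+\sum_{j=j_1}^J\frac1{\ell_j}\,w^0_{\theta_{0,j}}\Bigl(\frac{t-t_j}{\ell_j^2},\frac{x-x_*}{\ell_j}\Bigr),$$

where $w^0$ is extended by zero in time. For large $j_1$ we have $z^\mu\in Z^\infty$, and $z^\mu=\bar z$ outside $(t_{j_1},t_*)$. By scaling,

$$\|z^\mu-\bar z\|_{Z^s}\le c\sum_{j\ge j_1}\ell_j^{1/2-s}\longrightarrow0\qquad\text{as }j_1\to\infty. \tag{5.4}$$

This is the only place where $s<1/2$ is used. This limit, and all conditions on $j_1$ below, are uniform in $\mu$.

Let $u$ be the solution with history $z^\mu$, and put

$$v_{k,j}(t,x):=\ell_ju_k(t_j+\ell_j^2t,\,x_*+\ell_jx),\qquad a_{k,j}:=g_k^{-1}m^k(v_{k,j}(0)).$$

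Then $v_{k,j}$ solves the Oseen equation on $[0,1]\times\Omega_{\ell_j}$ with drift $v_{k-1,j}$, and $v_{k,j+1}(0)=v_{k,j}(1)^\Lambda$.

*Step 3: The starting values.* The datum $u_k(-r)=u_{k-1}(0)$ depends on the whole perturbation, so we must control $u_k(t_{j_1})$. By (5.4) and (2.6), $u_k\to\bar u_k$ in $C([-r,0],H)$ as $j_1\to\infty$.

Fix $h>0$ with $t_*-(N+1)h>-r$. We have $u_0=\bar z$ up to time $t_{j_1}$. By Lemma 7.2 and induction on $k$, the field $u_k$ is bounded in every $V^m$ on $[t_*-(N+1-k)h,\,t_{j_1}]$, independently of $j_1$ and $\mu$. Interpolation gives $u_k(t_{j_1})\to\bar u_k(t_*)$ in $V^4$. Hence, for large $j_1$,

$$[e^{(t-t_{j_1})\Delta}u_k(t_{j_1})-\bar u_k(t_*)]\le\gamma/16\qquad(t_{j_1}\le t\le t_*,\ 1\le k\le N). \tag{5.5}$$

*Step 4: Choice of $\mu$.* By (2.6), the numbers $a_{k,j}$ depend continuously on $\mu$. Let $\Pi$ be the nearest-point projection of $\mathbb R$ onto $[0,8]$. Brouwer's theorem gives a $\mu$ such that

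$$\mu_{k,j}=\Pi(\mu_{k,j}+A_{k,j+1}-a_{k,j+1})\qquad(1\le k\le N,\ j_k\le j<J). \tag{5.6}$$

For this $\mu$ we prove, by induction on $k$, the two statements

$$[u_k(t)-\bar u_k(t_*)]\le\gamma/8\qquad\text{for }t_{j_1}\le t\le t_{j_k}, \tag{5.7}$$

$$\sup_{0\le t\le1}\|v_{k-1,j}-w^{k-1}_{\theta_{k-1,j}}\|_6\le\delta_k\qquad\text{for }j_k\le j\le J. \tag{5.8}$$

The first is claimed for $k\le N$ and the second for $k\le N+1$. For $k=1$, (5.7) follows from (5.5), and the left-hand side of (5.8) is at most $\ell_j^{1/2}\sup\|\bar z\|_6$. Assume now that both statements hold for some $k\le N$.

*Step 5: The $k$th reservoir.* We claim that

$$\tfrac12A_{k,j}\le a_{k,j}\le3A_{k,j},\qquad g_k^{-1}[v_{k,j}(0)]\le DA_{k,j}\qquad(j_k\le j\le J), \tag{5.9}$$

and that $a_{k,j}=A_{k,j}$ for $j>j_k$.

By (5.7) and the continuity of $\operatorname{curl}\bar u_k(t_*)$, the vorticity of $u_k(t_{j_k})$ differs from $\omega_k$ by at most $\gamma/2$ in the ball $B(x_*,2R_k\ell_{j_k})$, provided $j_1$ is large. Also $[u_k(t_{j_k})]\le2M$. Together with (5.3), this proves (5.9) for $j=j_k$.

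Suppose that (5.9) holds for some $j<J$. Theorem 4.5 applies to $v_{k,j}$ because of (5.8). By (4.9) and the choice of $\Lambda$,

$$|a_{k,j+1}-\mu_{k,j}a_{k,j}|\le\tfrac12A_{k,j}.$$

If $\mu_{k,j}=0$, then $a_{k,j+1}<A_{k,j+1}$, which contradicts (5.6). If $\mu_{k,j}=8$, then $a_{k,j+1}\ge\frac72A_{k,j}>A_{k,j+1}$, which also contradicts (5.6). So $0<\mu_{k,j}<8$, and (5.6) gives $a_{k,j+1}=A_{k,j+1}$. Moreover, by (4.10),

$$g_k^{-1}[v_{k,j+1}(0)]\le(3c_*+\tfrac12)A_{k,j}\le DA_{k,j+1}.$$

This proves the claim.

Since $u_k$ has zero mean, (5.7) gives $\|u_k\|_6\le c_1M$ on $[t_{j_1},t_{j_k}]$ with an absolute constant $c_1$. The target vanishes at $t=1$, so (4.7), (4.8) and (5.9) imply

$$\|v_{k,j+1}(0)\|_6\le\Lambda^{-1/2}\bigl(\|v_{k,j}(0)\|_6+D\varepsilon_kA_{k,j}\bigr).$$

As $\Lambda\ge4$, induction gives $\|v_{k,j}(0)\|_6\le c_1M\ell_j^{1/2}+D\varepsilon_kA_{k,j}$. Note that $a_{k,j}=1$ whenever $\sigma_{k,j}=1$. Using (4.8) once more, we obtain

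$$\sup_{0\le t\le1}\|v_{k,j}-\sigma_{k,j}w^k_{\theta_{k,j}}\|_6\le c_1M\ell_j^{1/2}+2D\varepsilon_kA_{k,j}\qquad(j_k\le j\le J). \tag{5.10}$$

For large $j_1$, this proves (5.8) with $k+1$ in place of $k$.

*Step 6: The next field is undisturbed until its turn.* Let $k<N$. The bound (5.10) also holds for $j_1\le j<j_k$, by the $L^6$ estimate that precedes it. For $j<j_{k+1}$ we have $\sigma_{k,j}=0$, and the sum of the corresponding $A_{k,j}$ is at most one. Hence, for $t_{j_1}\le t\le t_{j_{k+1}}$,

$$\int_{t_{j_1}}^t(t-\tau)^{-3/4}\|u_k(\tau)\|_6\,d\tau\le4\sum_{j=j_1}^{j_{k+1}-1}\sup_{[0,1]}\|v_{k,j}\|_6\le8c_1M\ell_{j_1}^{1/2}+2\varepsilon_*\le3\varepsilon_*,$$

where the last inequality holds for large $j_1$.

Let $S$ be the supremum of $[u_{k+1}(t)-\bar u_{k+1}(t_*)]$ over this interval. The Duhamel formula, (2.2) and (5.5) give

$$S\le\gamma/16+c_2\varepsilon_*(M+S)$$

with an absolute constant $c_2$. With the choice $\varepsilon_*:=\gamma/(32c_2M)$ we get $S\le\gamma/8$. This is (5.7) for $k+1$, and the induction is complete.

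Finally, (5.8) with $k=N+1$ and $j=J$ is (5.2) for $\ell=\ell_J$ and $\tau=t_J+Nr$. The remaining assertions hold for large $j_1$ by the construction and (5.4). □

The nondegeneracy condition can be arranged by a small perturbation.

**Lemma 5.2.** *Given $N$ and $(t_*,x_*)\in(-r,0)\times\Omega$, the histories $\bar z\in Z^\infty$ satisfying (5.1) are dense in every $Z^s$.*

*Proof.* The field $u^\sharp:=e^{-t}(\sin x_3,\cos x_3,0)$ solves (1.1), and $\operatorname{curl}u^\sharp=u^\sharp$ vanishes nowhere. Given $z\in Z^\infty$, let $u^\lambda$ be the solution with history $(1-\lambda)z+\lambda u^\sharp$, where $\lambda\in\mathbb C$.

On each delay interval, $u^\lambda$ solves a linear Volterra equation in the complexification of $V^3$, with a kernel of order $(t-\tau)^{-1/2}$. Its Neumann series converges locally uniformly in $\lambda$. By induction over the intervals, $\lambda\mapsto\operatorname{curl}u^\lambda(t_*+kr,x_*)$ is entire.

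Each of these $N$ functions is nonzero at $\lambda=1$, so its zeros are isolated. Thus (5.1) holds for all sufficiently small real $\lambda\ne0$. □

### 5.2. Failure of Eventual and Partial Regularity

A parabolic cylinder is a set $Q_\rho=(t,t+\rho^2)\times B(x,\rho)$ with $0<\rho\le1$.

**Theorem 5.3.** *Let $r>0$ and $0\le s<1/2$. There is a dense $G_\delta$ set $\mathcal G\subset Z^s$ such that the following hold for every $z\in\mathcal G$.*

*(a) Problem (1.1) has exactly one weak solution $u$. It belongs to $C([0,\infty),H)$, satisfies (2.5) with equality, and obeys $\|u(t)\|_2\le e^{-t}\|z(0)\|_2$. In the sense of distributions on $(0,\infty)\times\Omega$,*

$$(\partial_t-\Delta)\frac{|u|^2}2+|\nabla u|^2+\operatorname{div}\Bigl(\frac{|u|^2}2u^r+pu\Bigr)=0 .$$

*(b) For every nonempty open set $O\subset(0,\infty)\times\Omega$,*

$$\sup_{Q_\rho\subset O}\frac1{\rho^3}\int_{Q_\rho}|u|^2\,dx\,dt=\infty. \tag{5.11}$$

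*In particular, $u\notin L^q(I,L^p(B))$ for every nonempty open interval $I\subset(0,\infty)$, every ball $B\subset\Omega$, and all exponents with $2/q+3/p\le1$, including $p=q=\infty$.*

*Proof.* Fix $n\in\mathbb N$. Around each $\bar z\in Z^\infty$ choose an open ball in $Z^s$, of radius at most $1/n$, on which the right-hand side of (2.6) with $T=n$ is at most $1/n$. The union $\mathcal U_n$ of these balls is open and dense.

If $z\in\bigcap_n\mathcal U_n$, then there is one sequence of smooth solutions that converges to every weak solution with history $z$. The convergence is uniform in $H$ and holds in $L^2(V^1)$, on each interval $[-r,T]$. This gives uniqueness, continuity and the energy equality. By interpolation the velocities converge in $L^{10/3}((-r,T)\times\Omega)$, and so the pressures converge in $L^{5/3}((0,T)\times\Omega)$. Hence the local energy equality also passes to the limit, and (a) holds.

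Let $(O_i)$ be a countable base of nonempty open subsets of $(0,\infty)\times\Omega$. Let $\mathcal G_{i,n}$ be the interior of the set of $z\in Z^s$ for which every weak solution satisfies $\rho^{-3}\int_{Q_\rho}|u|^2>n$ on some $Q_\rho\subset O_i$. We show that $\mathcal G_{i,n}$ is dense.

Choose $N\ge1$ and $(t_*,x_*)\in(-r,0)\times\Omega$ with $(t_*+Nr,x_*)\in O_i$. By Lemma 5.2, it suffices to approximate a history $\bar z\in Z^\infty$ satisfying (5.1). Choose a control family $w$ without parameters such that $\|w\|_{L^2((0,1)\times B(0,1))}>\sqrt n+2$, and apply Theorem 5.1.

For small $\varepsilon$, the cylinder $Q_\ell=(\tau,\tau+\ell^2)\times B(x_*,\ell)$ lies in $O_i$, and (5.2) gives

$$\frac1{\ell^3}\int_{Q_\ell}|u|^2\,dx\,dt=\int_0^1\!\!\int_{B(0,1)}|\ell u(\tau+\ell^2t,x_*+\ell x)|^2\,dx\,dt>n .$$

The history $z$ obtained in this way is smooth. By (2.6), the strict inequality persists for all weak solutions with histories near $z$. Thus $z\in\mathcal G_{i,n}$ and $\|z-\bar z\|_{Z^s}<\varepsilon$.

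By the Baire theorem, $\mathcal G:=\bigcap_{i,n}(\mathcal U_n\cap\mathcal G_{i,n})$ is a dense $G_\delta$ set, and its elements satisfy (a) and (5.11). The last assertion follows from the Hölder inequality

$$\rho^{-3}\int_{Q_\rho}|u|^2\,dx\,dt\le c\rho^{2(1-2/q-3/p)}\|u\|^2_{L^q(I,L^p(B))},\qquad Q_\rho\subset I\times B. \qquad\square$$

*Remark 5.4.* The threshold is also visible among smooth solutions. The proof shows that, for $s<1/2$ and any $T>0$, every ball in $Z^s$ contains smooth histories for which $\sup_{t\ge T}\|u(t)\|_\infty$ is arbitrarily large. Thus Corollary 3.3 fails for every $0\le s<1/2$, even for smooth histories of arbitrarily small norm.

## 6. Conclusion

For the unforced equation with delayed convection on the three-dimensional torus, the scaling-critical exponent $s=1/2$ separates two opposite behaviors, for all positive values of the viscosity and the delay. At and above it, the rest state attracts bounded sets in every Sobolev norm. Below it, down to the energy class, the generic solution is unique and satisfies the energy equalities, yet it is never locally bounded anywhere.

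No-slip boundaries and nonzero forces have not been treated here. We also do not know whether the doubly logarithmic waiting time in Theorem 3.2 is optimal. Settling this by the present method would require a quantitative form of Proposition 4.2.

## 7. Appendix

Both lemmas concern solutions of (2.4) on $\Omega$ in the energy class. These are unique when the drift is bounded.

**Lemma 7.1.** *There are absolute constants $c_0\in(0,1]$ and $c$ with the following property. Let $Y\ge1$ and $0<h\le c_0Y^{-2}$, and suppose that $|b|\le Y$ on $[t-h,t]\times\Omega$. If $v$ solves (2.4) there and $v(t-h)=v_1+v_2$, then*

$$\|v(t)\|_\infty\le c\Bigl(\|v_1\|_\infty+h^{-3/4}\|v_2\|_2+\sup_{[t-h,t]}\|f\|_2\Bigr).$$

*Proof.* Consider the norm $\|v\|_*:=\sup_{0<\tau\le h}\tau^{3/4}\|v(t-h+\tau)\|_\infty$. By (2.3), the drift term in the Duhamel formula has operator norm at most $cYh^{1/2}$ with respect to $\|\cdot\|_*$. This is at most $1/2$ for small $c_0$. The remaining terms have norm at most

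$$h^{3/4}\|v_1\|_\infty+c\|v_2\|_2+ch\sup\|f\|_2 .$$

The Picard iterates converge to $v$ in the energy class, so $\|v\|_*$ is at most twice this quantity. □

**Lemma 7.2.** *Let $m\ge0$ be an integer and $h>0$. Suppose that $\|b\|_\infty+\|b\|_{V^m}\le Y$ on $[t-h,t]$, and let $v$ solve (2.4) there with $f=0$. Then $\|v(t)\|_{V^{m+1}}\le c_{m,Y,h}\|v(t-h)\|_2$.*

*Proof.* For $0\le i\le m$ we have

$$\|b\cdot\nabla v\|_{H^i}\le c_mY\|v\|_{V^{i+1}}^{1/2}\|v\|_{V^{i+2}}^{1/2}.$$

This follows from the boundedness of $b$ if $i=0$, from the Agmon inequality if $i=1$, and from the algebra property of $H^i$ if $i\ge2$. The Galerkin approximations therefore satisfy

$$\frac d{d\tau}\|v\|_{V^{i+1}}^2+\|v\|_{V^{i+2}}^2\le c_{m,Y}\|v\|_{V^{i+1}}^2 .$$

Multiply by $(\tau-t+h)^{i+1}$ and integrate, successively for $i=0,\dots,m$, starting from the energy estimate. □
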